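# Characterizing PageRank by Monotonicity and Invariance Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wąs and Skibski characterized PageRank by six axioms. One of them, Edge Swap, comes close to assuming the recursion on which PageRank is built. We replace it by rank monotonicity: a node that gains a backlink or weight stays ahead of the nodes it was ahead of. We work with directed multigraphs with node weights, keep the other five axioms, and assume that centralities scale with the weights. Under these assumptions we prove a dichotomy with a sharp threshold. Either the measure is PageRank with a decay factor above $1/2$, or, on graphs with positive weights, it counts the visits of a short-sighted surfer, who stops with probability at least $1/2$ after every click. One inequality on a five-node graph then singles out PageRank with decay above $1/2$, and the resulting axioms are independent.

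## 1 Introduction

Why should the importance of a node be defined recursively? PageRank (Page et al., 1999) rests on the principle that the worth of a link is determined by the importance of its source and the number of links there. Other measures, such as TotalRank and the heat kernel, use the same random walk without this principle. A foundation for PageRank should say what is lost by abandoning it.

Wąs and Skibski (2020) proved that PageRank is the only measure that satisfies Node Deletion, Edge Deletion, Edge Multiplication, Edge Swap, Node Redirect and Baseline. Five of these axioms can be accepted without any view on recursion. They say that irrelevant parts of the network can be ignored, that copying links or pages achieves nothing, and that an isolated node is worth its weight. Edge Swap is different. It declares links interchangeable whenever their sources have equal centralities and out-degrees, so anyone who doubts the principle will also doubt the axiom.

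In this paper, we derive the recursion from a requirement that does not mention it. *Rank Monotonicity* says that additional support for a node cannot make it lose its lead over another node. It is known that PageRank is rank monotone (Chien et al., 2004; Boldi et al., 2017). We prove a converse.

Specifically, we keep the five axioms other than Edge Swap, and add Rank Monotonicity and *Weight Scaling*, which makes the unit of weight irrelevant. We assume no formula, no additivity in the weights and no continuity. We show that a measure with these properties is either PageRank with a decay factor above $1/2$, or agrees on graphs with positive weights with a *short-sighted* measure. In a short-sighted measure, every step of a walk after the first at least halves its contribution. The short-sighted measures form an infinite-dimensional family, and all of them satisfy the axioms. Thus monotonicity leaves much freedom up to the threshold $1/2$, and only one parameter beyond it. The customary decay factor $0.85$ lies on the rigid side.

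The reason is as follows. Suppose that $v$ links to a page $w$ on which the surfer lingers. If the surfer's remaining patience depends on how long she has been browsing, then a new backlink can bring $v$ visitors who benefit $w$ more than they benefit $v$. To prevent $w$ from overtaking $v$, the surfer must either have no memory or be about to leave. A large part of the proof consists in showing that an arbitrary measure satisfying the axioms comes from a surfer at all.

We also consider the stronger *Ratio Monotonicity*. With the same five axioms and Weight Scaling, it characterizes PageRank for all decay factors in $(0,1)$ among nontrivial measures. It forces a recursive equation even if Edge Multiplication is dropped.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the axioms and theorems, and Section 5 proves that the axioms admit no other measures. Section 6 applies the results to known measures, and Section 7 discusses weaker forms of monotonicity. Appendix A verifies the axioms, Appendix B proves their independence, and Appendix C treats simple unweighted graphs.

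## 2 Related work

### 2.1 Monotonicity of PageRank

Monotonicity under the addition of an edge goes back to Sabidussi (1966) and is one of the axioms of Boldi and Vigna (2014). Chien et al. (2004) showed that a new backlink harms neither the PageRank of a node nor its rank. Boldi et al. (2017) extended this to other damped spectral rankings. On undirected graphs the property fails (Boldi et al., 2022).

Recently, Boldi et al. (2026) proved that the target of a new directed edge has the largest relative gain, and called this ratio monotonicity. Our Lemma 15 is a version of these known results and uses the same last-passage decomposition. These papers start from a measure and test whether it is monotone. We know of no earlier result that derives PageRank from rank monotonicity.

Baeza-Yates et al. (2006) introduced *functional rankings*, in which an arbitrary sequence replaces the geometric decay of PageRank. Here this class appears as an intermediate step of the proof.

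### 2.2 Axiomatic characterizations

Palacios-Huerta and Volij (2004) and Altman and Tennenholtz (2005) axiomatized versions of PageRank without decay. The work closest to ours is that of Wąs and Skibski (2020), whose domain and five axioms we adopt. Its conference version (Wąs and Skibski, 2018) uses a different system. That system includes an axiom named Monotonicity which, to our knowledge, is not a condition on ranks after an edge is added.

Wąs and Skibski (2021) gave a common axiom system for four feedback centralities. There, the feedback principle enters through Node Combination, which merges two nodes after rescaling their edges in proportion to their centralities.

Two tools in our proofs are classical. Splitting a node into out-twins is the state splitting of symbolic dynamics (Lind and Marcus, 1995). One step of Lemma 9 is the characterization of the geometric distribution by its constant mean residual life.

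## 3 Preliminaries

A *graph* $G=(V,E)$ is a finite directed multigraph, with loops allowed. It comes with *weights* $b:V\to\mathbb R_{\ge0}$, viewed as a row vector with sum $|b|$. The weights are *positive* if $b(v)>0$ for all $v$. We write $\#(u,v)$ for the number of edges from $u$ to $v$ and $\deg_u$ for the out-degree of $u$. A *sink* has no outgoing edges, and an *isolated* node has no incident edges.

A *walk* of length $t\ge0$ is a starting node followed by $t$ consecutive edges. Parallel edges give different walks. If a walk of positive length leads from $u$ to $v$, then $v$ is a *successor* of $u$ and $u$ is a *predecessor* of $v$.

Distinct nodes $u,w$ are *out-twins* if $\#(u,x)=\#(w,x)$ for all $x$. To *redirect* $u$ into $w$, we delete the outgoing edges of $u$, move the ends of its remaining incoming edges to $w$, add $b(u)$ to $b(w)$, and delete $u$. Any two remaining nodes that were out-twins are still out-twins.

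A *promotion* of $v$ adds any number of edges ending in $v$ and increases $b(v)$ by any nonnegative amount. An *edge promotion* is one that leaves the weights unchanged.

A *centrality measure* $F$ assigns a real number $F_v(G,b)\ge0$ to every node of every weighted graph. It is *nontrivial* if $F(G,b)\ne b$ for some graph with positive weights.

Let $P_{uv}=\#(u,v)/\deg_u$, with zero rows for sinks. A *damping sequence* is a summable sequence $c=(c_t)_{t\ge0}$ of nonnegative numbers with $c_0=1$. Its functional ranking and its tails are
$$W^c(G,b)=\sum_{t\ge0}c_t\,bP^t,\qquad T_t=\sum_{j\ge t}c_j .$$
*PageRank* with decay factor $a\in[0,1)$, denoted $PR^a$, is the case $c_t=a^t$. We call $c$ and $W^c$ *short-sighted* if
$$T_1\le1\qquad\text{and}\qquad c_{t+1}\le c_t/2\quad\text{for all }t\ge1 .$$
For nonincreasing $c$, read $c_t$ as the probability that a random surfer is willing to click at least $t$ times. A short-sighted surfer is willing to click at most once on average, and stops with probability at least $1/2$ after every click. PageRank is short-sighted exactly when $a\le1/2$.

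## 4 Axioms for PageRank

The first five axioms are due to Wąs and Skibski (2020).

- **Node Deletion** (isolated nodes are irrelevant): Deleting an isolated node preserves the centralities of all other nodes.
- **Edge Deletion** (an edge matters only downstream): Deleting an edge $(u,w)$ preserves the centrality of every node that is not a successor of $u$.
- **Edge Multiplication** (copying links achieves nothing): For every node $u$ and $k\ge1$, replacing each outgoing edge of $u$ by $k$ copies preserves all centralities.
- **Node Redirect** (copying pages achieves nothing): After redirecting $u$ into an out-twin $w$, the centrality of $w$ is the sum of the former centralities of $u$ and $w$. Other centralities are preserved.
- **Baseline** (an isolated node is worth its weight): $F_v(G,b)=b(v)$ for every isolated $v$.

We add three axioms.

- **Weight Scaling** (the unit of weight is irrelevant): $F(G,xb)=xF(G,b)$ for all $x\ge0$.
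- **Rank Monotonicity** (support does not cost a lead): If $(G',b')$ arises from $(G,b)$ by a promotion of $v$, then for every $w\neq v$,
$$F_v(G,b)>F_w(G,b)\ \Longrightarrow\ F_v(G',b')>F_w(G',b').$$
- **Joint Support** (two full endorsements outweigh one endorser): In the five-node graph $x\to u\to v\leftarrow u'\leftarrow x'$, with weight $1$ on $x,x'$ and $0$ elsewhere, $F_v>F_u$.

We call Node Deletion, Edge Deletion, Node Redirect, Baseline and Weight Scaling the *basic axioms*. Our main result is the following dichotomy.

**Theorem 1.** *Let $F$ satisfy the basic axioms, Edge Multiplication and Rank Monotonicity. Then one of the following holds:*

1. *$F=PR^a$ for some $a\in(1/2,1)$.*
2. *There is a short-sighted $c$ such that $F=W^c$ on all graphs with positive weights and on all graphs without cycles. If no $c_t$ is zero, then $F=W^c$ on all graphs.*

*Conversely, every $PR^a$ and every short-sighted $W^c$ satisfies these axioms.*

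Joint Support serves only to exclude the second case.

**Theorem 2.** *A centrality measure satisfies the basic axioms, Edge Multiplication, Rank Monotonicity and Joint Support if and only if it is $PR^a$ for some $a\in(1/2,1)$.*

The threshold disappears if a promotion must preserve the size of a lead as well.

- **Ratio Monotonicity** (the promoted node gains most in relative terms): If $(G',b')$ arises from $(G,b)$ by a promotion of $v$, then for all $w\ne v$ and $r>0$,
$$F_v(G,b)>rF_w(G,b)\ \Longrightarrow\ F_v(G',b')>rF_w(G',b').$$

Call $\varphi:\{1,2,\dots\}\to(0,1)$ *admissible* if $\varphi(d)$ is nonincreasing, and $d\varphi(d)$ is nondecreasing and always less than $1$.

**Theorem 3.** *A nontrivial centrality measure satisfies the basic axioms and Ratio Monotonicity if and only if, for some admissible $\varphi$, it is on every graph the unique solution of*
$$F_v(G,b)=b(v)+\sum_{(u,v)\in E}\varphi(\deg_u)\,F_u(G,b).\tag{1}$$
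*It also satisfies Edge Multiplication if and only if it is $PR^a$ for some $a\in(0,1)$.*

**Example 1.** Let $v$ have weight $1$, two edges to $w$ and one edge to a sink. Let the only outgoing edge of $w$ be a loop, and let $u$ be an isolated node of weight $9$. Other weights are zero. TotalRank has $c_t=2/((t+1)(t+2))$, so it gives $v$ the value $1$ and $w$ the value $2/3$. After we add the edge $(u,v)$, these values become $4$ and $14/3$. The new backlink has cost $v$ its lead. Under PageRank, the ratio of the two values does not change.

## 5 Proof of the main theorems

This section shows that the axioms admit no measures beyond those listed. The converse statements are proved in Appendix A. We proceed in three steps.

- On graphs without cycles, the basic axioms make $F$ a sum over walks with unknown coefficients. On other graphs, this sum is a lower bound (Lemmas 4–6).
- Monotonicity shows that cycles create no centrality beyond this sum (Lemmas 7 and 8).
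- Monotonicity then determines the possible coefficients (Lemmas 9 and 10).

**Lemma 4.** *If $F$ satisfies Node Redirect, then it is invariant under isomorphisms of weighted graphs.*

*Proof.* Given a node $v$, add a new out-twin $v'$ of $v$ with zero weight and no incoming edges. Redirecting $v'$ into $v$ gives the original graph. Redirecting $v$ into $v'$ gives the original graph with $v$ renamed $v'$. By Node Redirect, corresponding centralities in the two results agree. Every isomorphism is a composition of such renamings. ∎

The *type* of a walk through nodes $x_0,\dots,x_t$ is the sequence $(\deg_{x_0},\dots,\deg_{x_{t-1}})$. Let $\delta=(d_0,\dots,d_{t-1})$ be a sequence of positive integers. The *comb* $C_\delta$ is a path $x_0\to\dots\to x_t$ in which each $x_i$, $i<t$, has $d_i-1$ further edges, each to its own new sink. Node $x_0$ has weight $1$, and other weights are zero. Define
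$$\gamma(\delta)=F_{x_t}(C_\delta),\qquad W^\gamma_v(G,b)=\sum_{\omega\text{ ending in }v}b(\text{start of }\omega)\,\gamma(\text{type of }\omega),$$
where $\omega$ ranges over walks. Baseline gives $\gamma(\emptyset)=1$. Call a node *acyclic* if neither it nor any of its predecessors lies on a cycle. Loops count as cycles.

**Lemma 5.** *If $F$ satisfies the basic axioms, then $F_v(G,b)=W^\gamma_v(G,b)$ for every acyclic node $v$. If $F$ also satisfies Edge Multiplication, then $\gamma(d_0,\dots,d_{t-1})=c_t/(d_0\cdots d_{t-1})$, where $c_t$ is the value of $\gamma$ on the sequence of $t$ ones.*

*Proof.* Delete the outgoing edges of all nodes that are not predecessors of $v$. This preserves $W^\gamma_v$, and by Edge Deletion it preserves $F_v$. So we may assume that $G$ has no cycles.

Let $U$ be the forest whose nodes are the walks of $G$, with an edge from each walk to each of its extensions by one edge. The walk of length zero at $u$ gets weight $b(u)$, and longer walks get weight zero.

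Process the nodes $u$ of $G$ so that each comes after all its successors, and each time merge the walks ending in $u$ by redirects. These walks are out-twins when their turn comes: for every edge $(u,x)$ of $G$, each has one edge to the node already formed from the walks ending in $x$. The final graph is isomorphic to $(G,b)$. By Node Redirect, $F_v(G,b)$ is the sum of $F_\omega(U)$ over the walks $\omega$ ending in $v$.

The predecessors of $\omega$ in $U$ are its proper prefixes. Delete the outgoing edges of all other nodes, and then all isolated nodes other than $\omega$. This preserves $F_\omega$. What remains is the comb of the type of $\omega$, with weight $b(\text{start of }\omega)$ on its first node. Weight Scaling gives the first claim.

For the second claim, take the comb of $t$ ones, which is a path, and replace the edge leaving $x_i$ by $d_i$ copies. By Edge Multiplication, the last node still has centrality $c_t$. By the first claim, its centrality is $d_0\cdots d_{t-1}\,\gamma(d_0,\dots,d_{t-1})$. ∎

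To handle cycles, we separate walks by length. The *layered graph* $G^m$ has nodes $v^0,\dots,v^m$ for each $v\in V$. For each edge $(u,v)$ of $G$ and each $0\le i\le m$, it has an edge from $u^i$ to $v^{\min(i+1,m)}$. Node $v^0$ has weight $b(v)$, and other weights are zero.

**Lemma 6.** *The graph $G^m$ can be turned into $(G,b)$ by redirects of out-twins that merge $v^0,\dots,v^m$ into $v$. If $F$ satisfies the basic axioms, then $F\ge W^\gamma$ on every graph. In particular, $W^\gamma$ is finite.*

*Proof.* For $m\ge1$, the nodes $v^m$ and $v^{m-1}$ are out-twins. Redirecting $v^m$ into $v^{m-1}$ for each $v$ gives $G^{m-1}$, and $G^0$ is $(G,b)$. Hence $F_v(G,b)=\sum_{i\le m}F_{v^i}(G^m)$.

For $i<m$, node $v^i$ is acyclic. By Lemma 5, its centrality is the contribution of the walks of length $i$ to $W^\gamma_v(G,b)$. Drop the nonnegative term $i=m$ and let $m\to\infty$. ∎

For the reverse inequality, we need to know that a promotion with a small effect on its target cannot have a huge effect elsewhere.

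**Lemma 7.** *Let $F$ satisfy either Ratio Monotonicity, or Node Redirect, Edge Multiplication and Rank Monotonicity for edge promotions. If $G'$ arises from $G$ by an edge promotion of $v$ and $F_v(G,b)>0$, then for every $w$,*
$$F_w(G',b)\le\Big(1+\frac{F_w(G,b)}{F_v(G,b)}\Big)F_v(G',b).\tag{2}$$

*Proof.* We may assume $w\ne v$. Let $m=\lfloor F_w(G,b)/F_v(G,b)\rfloor+1$, so that $F_v(G,b)>F_w(G,b)/m$. It suffices to show that this inequality also holds in $G'$. Under Ratio Monotonicity this is immediate.

Otherwise, build a graph $S(G)$ by replacing $w$ with copies $w_1,\dots,w_m$, each of weight $b(w)/m$. Every other node is its own only copy. For each edge $(x,y)$ of $G$, give each copy of $x$ exactly $m$ edges. They all end in $y$ if $y\ne w$, and one ends in each $w_i$ if $y=w$.

The nodes $w_i$ are out-twins, and merging them gives $G$ with every edge taken $m$ times. By Lemma 4, they have equal centralities. So Node Redirect and Edge Multiplication give
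$$F_v(S(G))=F_v(G,b),\qquad F_{w_1}(S(G))=F_w(G,b)/m,$$
and the same holds for $G'$. Since $S(G')$ arises from $S(G)$ by an edge promotion of $v$, Rank Monotonicity for $v$ and $w_1$ completes the proof. ∎

The next lemma is the central step. We multiply the weights by $K+1$, but deliver the additional weight through a long acyclic delay. By (2), its arrival has an effect bounded independently of $K$. Yet Weight Scaling multiplies any excess $F-W^\gamma$ by $K+1$.

**Lemma 8.** *Let $F$ satisfy the basic axioms and the conclusion of Lemma 7. Suppose that for every $D\ge1$,*
$$\eta_t(D):=\max_{1\le d_0,\dots,d_{t-1}\le D}d_0\cdots d_{t-1}\,\gamma(d_0,\dots,d_{t-1})\longrightarrow0\quad\text{as }t\to\infty .$$
*Then $F=W^\gamma$ on all graphs with positive weights. If $\gamma$ never vanishes, then $F=W^\gamma$ on all graphs.*

*Proof.* Fix a graph $(G,b)$ covered by the statement, with $n$ nodes and out-degrees at most $D$. By Weight Scaling we may assume $b\ne0$. Let $R$ consist of the nodes of positive weight and their successors.

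For $v\in R$, let $i(v)<n$ be the length of a shortest walk to $v$ from a node of positive weight. Call the node $s_v=v^{i(v)}$ of $G^n$ the *seed* of $v$. It is acyclic. By Lemma 5, its centrality $\sigma_v$ in $G^n$ is positive, because either $i(v)=0$ or $\gamma$ never vanishes. Let $M$ be the largest centrality in $G^n$.

*The delay.* Fix $K>0$, and choose $k\ge1$ so large that
$$K|b|\sum_{t=k}^{k+n-1}\eta_t(D)\le\min_{v\in R}\sigma_v.\tag{3}$$
Form $H_0$ by adding to $G^n$ new nodes $u_0,\dots,u_{k-1}$ for each $u\in R$. For each edge $(u,v)$ of $G$ with $u\in R$, add edges $(u_j,v_{j+1})$ for $0\le j<k-1$. Give $u_0$ weight $Kb(u)$ and the other new nodes weight zero. By Edge Deletion and Node Deletion, the nodes of $G^n$ keep their centralities in $H_0$.

Now go through the nodes $v\in R$ one at a time. For each edge $(u,v)$ of $G$ with $u\in R$, add an edge $(u_{k-1},s_v)$. This gives graphs $H_1,\dots,H_\ell$, where $\ell=|R|\le n$. Each arises from the previous one by an edge promotion of a seed.

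*The effect of the delay is bounded.* Every seed $s_v$ is acyclic in every $H_j$, so Lemma 5 applies to it. Walks starting in $G^n$ contribute $\sigma_v$. A walk to $s_v$ from a node $u_0$ has length between $k$ and $k+n-1$, and the entries of its type are at most $D$. The sum of $1/(d_0\cdots d_{t-1})$ over all walks of length $t$ from a fixed node is at most $1$. Hence (3) yields
$$\sigma_v\le F_{s_v}(H_j)\le2\sigma_v .$$
If $s_v$ is the seed promoted in step $j$, then (2) gives, for every node $x$ of $G^n$,
$$F_x(H_j)\le2\sigma_v+2F_x(H_{j-1})\le2M+2F_x(H_{j-1}).$$
By induction, $F_x(H_\ell)\le4^nM$.

*Removing the delay.* Being out-twins depends only on outgoing edges. So the redirects of Lemma 6 can be performed inside $H_\ell$, and they turn $G^n$ into $G$. After that, each $u_{k-1}$ is an out-twin of $u$, and we redirect it into $u$. We do the same for the nodes $u_{k-2}$, and so on down to $u_0$. The result is $(G,(K+1)b)$. By Weight Scaling and Node Redirect, for every $w\in V$,
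$$(K+1)F_w(G,b)=\sum_{i=0}^nF_{w^i}(H_\ell)+\sum_{j=0}^{k-1}F_{w_j}(H_\ell),$$
where the second sum is absent if $w\notin R$.

Node $w_j$ is acyclic. Its centrality is $K$ times the contribution of the walks of length $j$ to $W_w^\gamma(G,b)$. Therefore
$$(K+1)F_w(G,b)\le(n+1)4^nM+K\,W^\gamma_w(G,b).$$
As $M$ does not depend on $K$, letting $K\to\infty$ gives $F_w\le W^\gamma_w$. Lemma 6 gives equality. ∎

It remains to find the coefficients. We begin with Rank Monotonicity.

**Lemma 9.** *Let $c$ be a damping sequence such that $W^c$ satisfies Rank Monotonicity for edge promotions on graphs with positive weights. Then either*

- *(a) $c_t=\kappa a^t$ for all $t\ge1$, where $a\in(1/2,1)$ and $\kappa\ge1$; or*
- *(b) $c_{t+1}\le c_t/2$ for all $t\ge1$.*

*If the axiom holds for all promotions on such graphs, then $\kappa=1$ in case (a) and $T_1\le1$ in case (b).*

*Proof.* Write $W=W^c$. For arbitrary nonnegative weights, $W_v>W_w$ before a permitted promotion of $v$ implies $W_v\ge W_w$ after it. To see this, add $\varepsilon$ to all weights and let $\varepsilon\to0$.

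We claim that for $s\ge0$, $t\ge1$ and rational $p\in(0,1]$,
$$pT_{s+1}<c_s\ \Longrightarrow\ pT_{t+1}\le c_t.\tag{4}$$
Let $v$ send a fraction $p$ of its edges to $w$ and the rest to a sink. Let the only outgoing edge of $w$ be a loop. Attach a path of length $s$ ending in $v$, with weight $1$ on its first node. Add a separate path of length $t-1$, with weight $K$ on its first node. Other weights are zero.

In this graph, $W_v=c_s$ and $W_w=pT_{s+1}$. An edge from the end of the second path to $v$ increases these values by $Kc_t$ and $KpT_{t+1}$, respectively. Letting $K\to\infty$ proves (4). If all promotions are permitted, then (4) also holds for $t=0$: omit the second path and add $K$ to $b(v)$ instead.

Taking $s=0$ and small $p$ in (4) shows that $c_t=0$ implies $T_{t+1}=0$. Whenever $c_s>0$, put $\lambda_s=T_{s+1}/c_s$.

*Case A: $T_{t+1}>c_t$ for some $t\ge1$.* Then $c_t>0$ and $\lambda:=\lambda_t>1$. Every $s\geq 0$ with $c_s>0$ has $\lambda_s\ge\lambda$. Otherwise, some rational $p<1$ satisfies $p\lambda_s<1<p\lambda$, contrary to (4). For $s\ge1$ we may now exchange the roles of $s$ and $t$, so $\lambda_s=\lambda$.

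Thus $T_{s+1}=\lambda c_s$ for all $s\ge1$, including those with $c_s=0$. Subtracting consecutive equations gives $c_{s+1}=\lambda(c_s-c_{s+1})$. Hence $c_s=\kappa a^s$ for $s\ge1$, where $a=\lambda/(1+\lambda)\in(1/2,1)$.

Finally, $\kappa\lambda=\lambda_0\ge\lambda$, so $\kappa\ge1$. If (4) holds for $t=0$, the exchange of roles also gives $\lambda_0\le\lambda$, so $\kappa=1$.

*Case B: $T_{t+1}\le c_t$ for all $t\ge1$.* Fix $t\ge1$. If $T_{t+2}=c_{t+1}$, then $c_t\ge T_{t+1}=2c_{t+1}$, as required.

Otherwise, $T_{t+2}<c_{t+1}$. Take the path $x_0\to\dots\to x_t\to v\to w$ with a loop at $w$. Put weight $1$ on $x_0$, weight $\beta$ on $w$, and zero elsewhere. Then $W_v=c_{t+1}$ and $W_w=T_{t+2}+\beta T_0$. For every small $\varepsilon>0$, we can choose $\beta\ge0$ with $W_v-W_w=\varepsilon$.

Adding the edge $(x_{t-1},v)$ changes $W_v$ by $(c_t-c_{t+1})/2$ and $W_w$ by $c_{t+1}/2$. Therefore $\varepsilon+(c_t-2c_{t+1})/2\ge0$. Letting $\varepsilon\to0$ proves (b).

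Suppose that (4) also holds for $t=0$. If $c_1=0$, then $T_1=0$. If $c_1>0$, then $pT_2<c_1$ for every rational $p\in(0,1)$, so $pT_1\le1$. In both cases $T_1\le1$. ∎

*Proof of Theorems 1 and 2.* Let $F$ satisfy the axioms of Theorem 1, and take $c$ from Lemma 5. Lemma 6, applied to a node of weight $1$ with one loop, shows that $c$ is summable. So $W^\gamma=W^c$ and $\eta_t(D)=c_t\to0$.

By Lemmas 5, 7 and 8, we have $F=W^c$ on graphs without cycles and on graphs with positive weights. The equality holds on all graphs if no $c_t$ is zero. By Lemma 9, either $c_t=a^t$ with $a\in(1/2,1)$, or $c$ is short-sighted. With Appendix A, this proves Theorem 1.

The graph in Joint Support has no cycles, so that axiom reads $2c_2>c_1$. This holds in the first case and fails in the second, which proves Theorem 2. ∎

We now turn to Ratio Monotonicity. Let $\varphi(d)$ be the value of $\gamma$ on the one-term type $(d)$.

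**Lemma 10.** *If $F$ satisfies the basic axioms and Ratio Monotonicity, then $\gamma(d_0,\dots,d_{t-1})=\varphi(d_0)\cdots\varphi(d_{t-1})$. Moreover, $\varphi$ is either admissible or identically zero.*

*Proof.* Write $\delta d$ for the type $\delta$ followed by $d$. We claim that for all types $\delta,\tau$ and all $r>0$,
$$\gamma(\delta)>r\gamma(\delta d)\ \Longrightarrow\ \gamma(\tau)\ge r\gamma(\tau d).\tag{5}$$
Let $v$ and $w$ be the last two path nodes of $C_{\delta d}$. By Lemma 5, their centralities are $\gamma(\delta)$ and $\gamma(\delta d)$.

If $\tau$ is empty, promote $v$ by adding $K$ to its weight. Otherwise, first add a disjoint copy of $C_\tau$, with weight $K$ on its first node and with its last path node removed. Then promote $v$ by adding the edge that puts $v$ in place of the removed node. By Lemma 5, the two centralities increase by $K\gamma(\tau)$ and $K\gamma(\tau d)$. Letting $K\to\infty$ gives (5).

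With $\delta=\emptyset$, (5) gives $\gamma(\tau d)\le\varphi(d)\gamma(\tau)$. Suppose that $\gamma(\delta d)<\varphi(d)\gamma(\delta)$ for some $\delta$. Then some $r>1/\varphi(d)$ satisfies the premise of (5), and $\tau=\emptyset$ gives a contradiction. This proves the product formula.

Lemma 6, applied to a node of weight $1$ with $d$ loops, gives $d\varphi(d)<1$.

Next, take $C_{(d)}$ with first node $u$ and a sink $w$, and add an isolated node $v$ of weight $K$. Add the edge $(u,v)$ and use $r=K/(\varphi(d)+\varepsilon)$. We get
$$K+\varphi(d+1)>\frac{K\varphi(d+1)}{\varphi(d)+\varepsilon}.$$
Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\varphi(d+1)\le\varphi(d)$.

Finally, take nodes $u,v$ of weight $1$ with $d$ edges from $u$ to $v$, and an isolated node of any weight $\beta<1+d\varphi(d)$. Adding one more edge $(u,v)$ gives $1+(d+1)\varphi(d+1)>\beta$. So $d\varphi(d)$ is nondecreasing. In particular, $\varphi(1)/d\le\varphi(d)\le\varphi(1)$, and $\varphi$ is either positive or identically zero. ∎

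*Proof of Theorem 3.* By Lemma 10, $\eta_t(D)=(\max_{d\le D}d\varphi(d))^t\to0$, so Lemmas 7 and 8 apply. If $\varphi=0$, then $F=b$ on all graphs with positive weights, which is excluded. Hence $\varphi$ is admissible, and on all graphs
$$F=\sum_{t\ge0}bA^t,\qquad\text{where } A_{uv}=\varphi(\deg_u)\,\#(u,v)\tag{6}$$
and sinks have zero rows. The row sums of $A$ are less than $1$, so this is the unique solution of (1). By Lemma 5, Edge Multiplication forces $\varphi(d)=\varphi(1)/d$, which gives PageRank with $a=\varphi(1)$. The converse statements follow from Appendix A. ∎

### 5.1 Independence of axioms

**Theorem 11.** *None of the eight axioms of Theorem 2 follows from the other seven. Each measure below violates the listed axiom and satisfies the rest.*

| Violated axiom | $F_v(G,b)$ |
|---|---|
| Node Deletion | $PR^{3/5}_v+\lvert b\rvert P_{vv}$ |
| Edge Deletion | $PR^{3/5}_v$ for sinks, $\frac25PR^{3/5}_v$ otherwise |
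| Edge Multiplication | the solution of (1) with $\varphi(d)=2/(2d+1)$ |
| Node Redirect | $(PR^{3/5}_v\,PR^{4/5}_v)^{1/2}$ |
| Baseline | $2PR^{3/5}_v$ |
| Weight Scaling | $PR^{3/5}_v+P_{vv}$ |
| Rank Monotonicity | $(PR^{3/5}_v+PR^{4/5}_v)/2$ |
| Joint Support | $PR^{1/2}_v$ |

The proof is in Appendix B.

## 6 Comparison with other centrality measures

Every functional ranking satisfies the basic axioms and Edge Multiplication (Lemma 14). Hence Theorem 1 decides Rank Monotonicity for all of them: the damping sequence must be geometric or short-sighted.

The table applies this test to TotalRank (Boldi, 2005), HyperRank and LinearRank (Baeza-Yates et al., 2006), the heat kernel (Chung, 2007) and truncated PageRank. All sequences are scaled to $c_0=1$, and sinks have zero rows. The last column uses Proposition 12 below.

| Measure | $c_t$ | Rank Monotonicity | Edge promotions only |
|---|---|---|---|
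| PageRank | $a^t$ | always | always |
| TotalRank | $2/((t+1)(t+2))$ | no | no |
| HyperRank, $\beta>1$ | $(t+1)^{-\beta}$ | never | never |
| LinearRank, integer $L\geq 1$ | $\max(0,1-t/L)$ | iff $L\le3$ | iff $L\le3$ |
| Heat kernel, $\beta>0$ | $\beta^t/t!$ | iff $\beta\le\ln2$ | iff $\beta\le1$ |
| PageRank cut at $k\ge2$ | $a^t$ for $t\le k$, then $0$ | iff $a\le1/2$ | iff $a\le1/2$ |

In particular, averaging over decay factors has a price. The average of two different PageRanks, at least one with decay above $1/2$, is not rank monotone, although each of the two is.

## 7 Discussion

In the literature, rank monotonicity usually concerns one new edge in a simple graph. Our axiom also covers weights, loops and parallel edges. We show that the rigidity of PageRank does not come from these features alone.

### 7.1 Promotions by edges only

**Proposition 12.** *Let $F$ satisfy the basic axioms, Edge Multiplication, and Rank Monotonicity for edge promotions. Then either $F=b+\kappa(PR^a-b)$ with $a\in(1/2,1)$ and $\kappa\ge1$, or $F=W^c$ on graphs with positive weights, where $c_{t+1}\le c_t/2$ for all $t\ge1$. All these measures $b+\kappa(PR^a-b)$ and $W^c$ satisfy the stated axioms.*

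*Proof.* Lemmas 7 and 8 use only edge promotions. So the proof of Theorem 1, with the first part of Lemma 9, gives the two cases. The converse follows from Lemmas 14 and 16, except for the monotonicity of $F=b+\kappa(PR^a-b)$.

For this measure, put $\theta=1-1/\kappa\in[0,1)$, so that $F/\kappa=PR^a-\theta b$. With $\alpha$ and $z$ from Lemma 15,
$$F_w/\kappa=\big(\alpha-\theta b(w)+\theta z\,b(v)\big)+zF_v/\kappa .$$
The bracket and $z$ are nonnegative and do not increase under an edge promotion of $v$, while $F_v$ does not decrease. So $F_w/F_v$ does not increase when $F_v>0$. ∎

With uniform weights, $b+\kappa(PR^a-b)$ ranks the nodes exactly as PageRank does.

### 7.2 Simple unweighted graphs

For functional rankings that are patient enough, simple graphs already force the PageRank ranking.

**Proposition 13.** *Let $c$ be a damping sequence with $\sum_{j\ge1}c_{t+2j}>c_t$ for some $t\ge1$. Suppose that $W^c$, with unit weights, satisfies Rank Monotonicity for additions of single edges within the class of graphs without loops or parallel edges. Then on graphs with unit weights it ranks the nodes as $PR^a$ does, for some fixed $a\in(0,1)$. Moreover, $c_{t+1}=ac_t$ for all $t\ge1$.*

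The proof is in Appendix C. The assumption on $c$ holds whenever $c_{t+1}/c_t$ tends to a limit above $1/\sqrt2$. Thus TotalRank and HyperRank fail to be rank monotone even on simple unweighted graphs.

## 8 Conclusions

We showed that the recursion of PageRank need not be assumed. Under the basic axioms and Edge Multiplication, Rank Monotonicity forces it for every measure that values two full endorsements above one endorser, in the sense of Joint Support. The short-sighted measures show exactly where this rigidity ends.

One case of Theorem 1 is not fully determined. If $c$ has finite support, we have not found the values of $F$ on graphs that have both cycles and nodes of zero weight. It also remains open to classify the rank monotone functional rankings on simple unweighted graphs without the assumption of Proposition 13.

## Appendix A. The measures satisfy the axioms

**Lemma 14.** *Every $W^c$ satisfies the basic axioms and Edge Multiplication. For admissible $\varphi$, the measure (6) satisfies the basic axioms.*

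*Proof.* Both measures are sums over the walks ending in a node, with coefficients that depend only on the type. This gives Node Deletion, Edge Deletion, Baseline and Weight Scaling. Multiplying edges preserves $P$, and hence $W^c$.

For Node Redirect, let $B$ be $P$ or $A$, and let $B',b'$ be the matrix and weights after the redirect. Let $Q$ be the zero-one matrix that maps each old node to its image. Out-twins have equal rows in $B$, and out-degrees are preserved, so $BQ=QB'$. Also $b'=bQ$. Hence $b'(B')^t=bB^tQ$ for all $t$. ∎

Say that a nonnegative matrix $A'$ *favors $v$* over a nonnegative matrix $A$ if $A'_{ux}\le A_{ux}$ whenever $x\ne v$, and no row sum of $A'$ is smaller than the corresponding row sum of $A$. A promotion of $v$ has this effect on $P$, and on the matrix in (6) for admissible $\varphi$.

If $A'$ favors $v$ over $A$, then for every column vector $h$,
$$h(v)\ge\max\big(0,\max_xh(x)\big)\ \Longrightarrow\ (A'-A)h\ge0.\tag{7}$$
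Indeed, entry $u$ equals
$$\sum_x(A'-A)_{ux}\big(h(x)-h(v)\big)+h(v)\sum_x(A'-A)_{ux},$$
and both terms are nonnegative. Below, $e_v$ denotes the unit column vector at $v$.

**Lemma 15.** *Let $A'$ favor $v$ over $A$, with all row sums less than $1$. Let $b'$ arise from $b$ by a nonnegative increase at $v$. Put $\pi=b(I-A)^{-1}$ and $\pi'=b'(I-A')^{-1}$. Then $\pi'_v\ge\pi_v$. For each $w\ne v$, there are numbers $b(w)\le\alpha'\le\alpha$ and $0\le z'\le z$ with*
$$\pi_w=\alpha+z\pi_v,\qquad\pi'_w=\alpha'+z'\pi'_v .$$
*In particular, PageRank and the measures (6) with admissible $\varphi$ satisfy Ratio Monotonicity and Rank Monotonicity.*

*Proof.* Let $N=(I-A)^{-1}$, $N'=(I-A')^{-1}$ and $h=Ne_v$. Then $h(v)\ge1$. For $x\ne v$, we have $h(x)=\sum_yA_{xy}h(y)<\max h$. So $h$ is largest at $v$. By (7),
$$(N'-N)e_v=N'(A'-A)h\ge0,$$
which gives $\pi'_v\ge\pi_v$.

Weight each sequence of nodes by the product of the entries of $A$ along it. Let $\alpha$ be the contribution to $\pi_w$ of the sequences that avoid $v$. Let $z$ be the total weight of the sequences from $v$ to $w$ that do not return to $v$. Cutting at the last visit to $v$ gives $\pi_w=\alpha+z\pi_v$. Define $\alpha',z'$ in the same way for $A',b'$.

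These quantities involve neither column $v$ of the matrix nor the weight of $v$. Hence $\alpha'\le\alpha$ and $z'\le z$. The sequence consisting of $w$ alone gives $\alpha'\ge b(w)$. If $\pi_v>0$, it follows that $\pi'_w/\pi'_v\le\pi_w/\pi_v$, which proves the last claim. ∎

**Lemma 16.** *Let $c$ be a damping sequence with $c_{t+1}\le c_t/2$ for all $t\ge1$. Then no edge promotion of $v$ decreases $W^c_v-W^c_w$. If also $T_1\le1$, then no promotion of $v$ does. In particular, short-sighted measures satisfy Rank Monotonicity.*

*Proof.* Fix $w\ne v$ and put $h_t=\sum_{j\ge0}c_{t+j}P^j(e_v-e_w)$. Then $W^c_v-W^c_w=bh_0$. Let $P',b'$ describe the graph after the promotion. We use the telescoping identity familiar from policy improvement,
$$(P')^n-P^n=\sum_{t=1}^n(P')^{t-1}(P'-P)P^{n-t}.$$
It shows that the difference $W^c_v-W^c_w$ changes by
$$(b'-b)h_0+\sum_{t\ge1}b'(P')^{t-1}(P'-P)h_t .$$
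The rearrangement is valid because $\sum_n nc_n<\infty$.

The first term is zero for edge promotions. It is nonnegative when $T_1\le1$, since $h_0(v)\ge1-T_1$. By (7), it remains to show that for $t\ge1$, the entry $h_t(v)$ is nonnegative and is the largest entry of $h_t$.

Consider the random walk with matrix $P$, which ends at sinks. Let $z_i$ be the probability that the walk from $v$ is at $w$ at time $i$ without having returned to $v$. Cutting at the last visit to $v$ gives
$$h_t(v)=\sum_{j\ge0}(P^j)_{vv}\,g_{t+j},\qquad\text{where } g_s=c_s-\sum_{i\ge1}z_ic_{s+i}.$$
For $s\ge1$, using $0\le z_i\le1$ and the fact that $c$ is nonincreasing from index $1$ on,
$$g_s-g_{s+1}\ge(c_s-c_{s+1})-\sum_{i\ge1}(c_{s+i}-c_{s+i+1})=c_s-2c_{s+1}\ge0 .$$
Since $g_s\to0$, the sequence $(g_s)_{s\ge1}$ is nonnegative and nonincreasing. Hence so is $(h_t(v))_{t\ge1}$.

For $x\ne v$, let $q_j$ be the probability that the walk from $x$ first visits $v$ at time $j$. Visits before that time, and walks that never reach $v$, contribute at most zero to $h_t(x)$. Therefore
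$$h_t(x)\le\sum_{j\ge1}q_jh_{t+j}(v)\le h_t(v).\qquad∎$$

## Appendix B. Independence of axioms (Theorem 11)

None of the listed measures is $PR^a$ with $a>1/2$, as their values on paths and on a single loop show. By Theorem 2, it therefore suffices to verify the seven retained axioms in each row.

For the rows Edge Multiplication, Baseline, Rank Monotonicity and Joint Support, this follows from Lemmas 14 and 15 and from evaluating the five-node graph. We treat the other four rows separately.

**Node Redirect.** The geometric mean inherits Node Deletion, Edge Deletion, Edge Multiplication, Baseline, Weight Scaling and Joint Support from its two factors. If $F_v>F_w$, then both PageRanks of $v$ are positive. By Lemma 15, neither ratio $PR_w/PR_v$ increases under a promotion of $v$. So $F_w/F_v$ does not increase.

**Edge Deletion.** Deleting an isolated node, multiplying edges and redirecting out-twins do not change which of the remaining nodes are sinks. Two out-twins are either both sinks or both not. So the three corresponding axioms are inherited from PageRank. Baseline, Weight Scaling and Joint Support are immediate.

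The measure equals $\frac25b(I-\frac35\tilde P)^{-1}$, where $\tilde P$ is $P$ with a loop added at every sink. After a promotion of $v$, this matrix favors $v$ over the old one. Lemma 15 gives Rank Monotonicity.

**Node Deletion and Weight Scaling.** Let $a=3/5$ and $F_v=PR^a_v+\mu P_{vv}$, where $\mu=|b|$ or $\mu=1$. The quantity $P_{vv}$ satisfies Node Deletion, Edge Deletion and Edge Multiplication. It satisfies Node Redirect because out-twins $u,w$ have $P_{wu}=P_{uu}$. It vanishes on graphs without loops. This gives all retained axioms except Rank Monotonicity.

Take $N$ and $z$ from the proof of Lemma 15, with $A=aP$. That proof shows that $N_{xw}\le N_{ww}$ for all $x$, and hence $N_{xw}\le aN_{ww}$ for $x\ne w$. Conditioning on the first step gives
$$z\le a(1-P_{vv})N_{ww},\qquad N_{ww}\le1+\big(aP_{ww}+a^2(1-P_{ww})\big)N_{ww}.$$
If $P_{ww}\le q:=P_{vv}$, then, since $a+a^2\le1$,
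$$z\le\frac{a(1-q)}{1-aq-a^2(1-q)}\le1 .$$
Thus $z>1$ implies $P_{ww}>P_{vv}$. It also implies $PR^a_w\ge PR^a_v$. Consequently, $F_v>F_w$ forces $z\le1$.

Assume $F_v>F_w$. It suffices to treat edge promotions and weight increases separately. Under an edge promotion of $v$, Lemma 15 shows that $PR^a_w$ gains at most $z$ times the nonnegative gain of $PR^a_v$. Also, $P_{vv}-P_{ww}$ does not decrease. So $v$ keeps its lead.

Now increase $b(v)$ by $x$. For $\mu=1$, the lead changes by $x(1-z)N_{vv}\ge0$. For $\mu=|b|$, it changes by $x\theta$, where $\theta=(1-z)N_{vv}+P_{vv}-P_{ww}$. Since $PR^a_v\le|b|N_{vv}$, we have
$$0<F_v-F_w\le(1-z)PR^a_v+|b|(P_{vv}-P_{ww})\le|b|\theta .$$
Hence $\theta>0$. ∎

## Appendix C. Simple unweighted graphs (Proposition 13)

Put $S_t=\sum_{j\ge0}c_{t+2j}$. We first show that for $s,t\ge1$ and rationals $p,q\ge0$ with $p+q\le1$,
$$pS_{s+2}+qS_{s+3}<c_s\ \Longrightarrow\ pS_{t+2}+qS_{t+3}\le c_t.\tag{8}$$

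Let $w$ and $w'$ link only to each other. Give $v$ edges to distinct new nodes. A fraction $p$ of these nodes link only to $w$. A fraction $q$ link only to a private intermediate node, which links only to $w$. The rest are sinks. A unit of weight that reaches $v$ at time $t$ contributes $c_t$ to $v$ and $pS_{t+2}+qS_{t+3}$ to $w$.

A *feeder* of delay $t$ and size $n$ consists of a path of length $t-1$ ending in $v$, and $n$ new nodes that link only to its first node. Attach a feeder of delay $s$ and size $n$. Also attach a feeder of delay $t$ and size $Kn$, where $K$ is a positive integer, but leave out its edges into $v$.

The nodes other than the $(K+1)n$ starting nodes of the feeders contribute an amount bounded independently of $n$. So under the premise of (8), node $v$ is ahead of $w$ for large $n$. It stays ahead while we insert the missing edges one at a time, and no loops or parallel edges arise. Dividing by $n$, letting $n\to\infty$, and then letting $K\to\infty$ proves (8).

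Choose $t_0\ge1$ with $S_{t_0+2}>c_{t_0}$. Some $c_s$ with $s\ge1$ is then positive. So (8) with small $p,q>0$ shows that $c_t=0$ implies $S_{t+2}=S_{t+3}=0$. In particular, $c_{t_0}>0$. For $s\ge1$ with $c_s>0$, define
$$\lambda_s(y)=\frac{(1-y)S_{s+2}+yS_{s+3}}{c_s}.$$
We have $\lambda_{t_0}(y)>1$ for $y=0$ and for some small rational $y>0$. For these two values, apply (8) with $(p,q)=\rho\,(1-y,y)$ and rational $\rho\in(0,1]$. As in Case A of Lemma 9, this first gives $\lambda_s(y)\ge\lambda_{t_0}(y)$, and exchanging the indices gives equality.

Hence there are constants $\alpha>1$ and $\beta\ge0$ such that $S_{s+2}=\alpha c_s$ and $S_{s+3}=\beta c_s$ for all $s\ge1$. Then
$$\alpha c_{s+1}=S_{s+3}=\beta c_s,$$
so $c_{s+1}=ac_s$ with $a=\beta/\alpha$. Since $S_{t_0+2}>0$, both $a$ and $c_1$ are positive. Summability gives $a<1$. With unit weights, $W^c_v=1+(c_1/a)(PR^a_v-1)$, which is an increasing function of $PR^a_v$. ∎
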